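# How many Riccati equations does the multi-criteria regulator need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of the maximum of $m\ge2$ quadratic criteria over an affine subspace of a Hilbert space, assuming that their sum is coercive on the subspace. The primal-dual algorithm of Faybusovich and Tsuchiya reaches accuracy $\varepsilon$ with $O(m\log(1/\varepsilon))$ calls to a solver for weighted single-criterion problems. In control theory each call costs one Riccati equation. We show that $O(m^3\log m\,\log\log(m/\varepsilon))$ calls suffice, with no nondegeneracy assumption and no dependence on the dimension or on condition numbers. Only calls are counted, not the computations between them. We then construct examples on which any deterministic algorithm that sees the subspace only through such calls needs $\lfloor m/2\rfloor\lfloor\log_{16}(m^{-1}\log(1/\varepsilon))\rfloor$ of them. Thus, for every fixed $m\ge2$, the deterministic complexity in this model is of order $\log\log(1/\varepsilon)$.

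**Key words:** Primal-dual algorithms, infinite-dimensional second-order cone programming, oracle complexity, lower bounds, control theory

## 1 Introduction

Faybusovich and Tsuchiya [8] extended primal-dual interior-point algorithms to JB-algebras of finite rank. Their application is the multi-criteria design of a linear regulator, where every iteration requires solving a matrix differential Riccati equation. In the present paper we determine how far the dependence of their iteration count on the accuracy can be improved for this min-max problem.

Let $(Y,(\cdot|\cdot))$ be a real Hilbert space, $Z\subset Y$ a closed subspace, $c,d_1,\dots,d_m\in Y$, and $W_1,\dots,W_m$ bounded operators on $Y$. Put $q_i(y)=\|W_iy-d_i\|^2$ and consider the problem

$$\max_{1\le i\le m}q_i(y)\to\min, \tag{1}$$
$$y\in c+Z. \tag{2}$$

Its optimal value is denoted by $q^*$. For $d_i=0$ this is problem (56), (57) of [8] with the objective squared. For a vector $w>0$ of weights let $M_w=\sum_i w_iW_i^*W_i$. As in [8, (67)], we assume throughout that, for some $\delta_0>0$,

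$$\sum_i\|W_i\zeta\|^2\ge\delta_0\|\zeta\|^2,\qquad \zeta\in Z. \tag{3}$$

A *call* consists of weights $w>0$ and a finite list of vectors $v\in Y$. For each $v$ it returns the solution of

$$\tfrac12(M_w\zeta|\zeta)+(v|\zeta)\to\min,\qquad \zeta\in Z. \tag{4}$$

For the regulator, $Z$ is the space of trajectories, and a call costs one Riccati equation plus linear integrations for each $v$. A Nesterov-Todd direction is obtained from one call with $m+2$ vectors [8, Section 5]. Hence $O(m\log(1/\varepsilon))$ calls reduce the duality gap by the factor $\varepsilon$.

We consider deterministic algorithms which know $Y,W_i,d_i,c$ and learn about $Z$ only through calls. All other computations are exact and are not counted. Let $N(m,\varepsilon)$ be the least number of calls within which such an algorithm can find, for every problem (1)–(3), a point $y\in c+Z$ with $\max_iq_i(y)\le(1+\varepsilon)q^*$.

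**Theorem 1.1** *There is an absolute constant $C$ such that, for $m\ge2$ and $0<\varepsilon\le1/2$,*

$$\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\log_{16}\frac{\log(1/\varepsilon)}{m}\Big\rfloor\le N(m,\varepsilon)\le C\,m^3\log m\,\log\log\frac m\varepsilon .$$

*The upper bound uses at most $m$ vectors per call. The lower bound allows any finite number.*

The dimension-free bounds known to us for general $m$ are at least linear in $\log(1/\varepsilon)$. This holds for the interior-point methods of [4, 8] and for cutting-plane methods applied to the dual problem on the simplex (for this reduction see [5]). Manoj and Patel [11] obtain the better factor $m^{1/3}$ at the price of a power of $1/\varepsilon$. Very fast convergence was observed numerically in [6].

The closest earlier result is due to Ye [16]. By combining bisection with Newton's method, he minimizes a quadratic function over one ball in $O(\log\log(1/\varepsilon))$ iterations. This is a problem with one multiplier, which corresponds to our case $m=2$. Renegar's doubly logarithmic bounds for semialgebraic problems [13] depend on the degree and the number of variables, so they do not apply here. Doubly logarithmic lower bounds are known for second-order minimization of general smooth strongly convex functions [1, 12], which is a different problem class with a different oracle.

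With several multipliers two difficulties arise. The optimal weights may have very different orders of magnitude, and the dual Hessian may be arbitrarily ill-conditioned, so that there is no uniform region of quadratic convergence. After some preliminaries in Section 2, we show in Section 3 that a few calls around any given weights confine all better weights to a thin slab. In Section 4 we choose the weights so that every such slab decreases one potential function, which accounts for both bisection and Newton's method. The lower bound is proved in Section 5.

Several ideas are borrowed. The weights are chosen with the transform of Tyler [14] and Forster [7], in the spirit of the balanced queries of Chen, Li and Yannakakis [3]. Solving the problem restricted to the span of earlier solutions is the usual subspace method (see e.g. [9]). Bounding the number of critical scales by the dimension recalls Vavasis and Ye [15]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [12].

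## 2 Some properties of the dual function

Given $w>0$, let $y(w)$ minimize $\sum_iw_iq_i$ on $c+Z$, and let $g(w)$ be the minimal value. The function $g$ is concave, positively homogeneous and nondecreasing. By Lagrange duality,

$$q^*=\sup_{w>0}G(w),\qquad G(w)=\frac{g(w)}{w_1+\dots+w_m}. \tag{5}$$

Let $b_i=W_i^*(W_iy(w)-d_i)$, and let $\zeta_i(w)$ solve (4) with $v=b_i$. Put $q_w=(q_i(y(w)))_{i=1}^m$ and

$$H_w(u)=\max_{\zeta\in Z}\Big\{2\sum_iu_i(b_i|\zeta)-(M_w\zeta|\zeta)\Big\},\qquad u\in\mathbf R^m. \tag{6}$$

The maximum is attained at $-\sum_iu_i\zeta_i(w)$, and $H_w$ is a positive semidefinite quadratic form. Since $\sum_iw_ib_i\perp Z$, we have $H_w(u+sw)=H_w(u)$ for all real $s$.

To *probe* $w$ means to compute $y(w)$ and then $\zeta_1(w),\dots,\zeta_m(w)$. This takes two calls with the same weights, hence one Riccati equation. We call $(q_w,H_w)$ the *data* at $w$.

**Proposition 2.1** *For $u,w>0$,*

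$$\frac{H_w(u)}{\max_i(u_i/w_i)}\le u\cdot q_w-g(u)\le\frac{H_w(u)}{\min_i(u_i/w_i)}. \tag{7}$$

*In particular, $g(w)=w\cdot q_w$ and $\nabla g(w)=q_w$.*

**Proof.** Expanding the criteria at $y(w)$, we see that $u\cdot q_w-g(u)$ is the right-hand side of (6) with $M_u$ in place of $M_w$. It remains to use $\min_i(u_i/w_i)M_w\preceq M_u\preceq\max_i(u_i/w_i)M_w$. ■

Given finitely many probes, the *restricted problem* is obtained by replacing $c+Z$ with the affine hull of all the points $y(w)$ and $y(w)+\zeta_i(w)$ found. It is again of the form (1)–(3). It is finite-dimensional and completely known to the algorithm.

**Proposition 2.2** *The restricted problem has the same data as the original one at every probed point. Its dual function can only decrease when probes are added.*

**Proof.** The minimizer $y(w)$ and the maximizers in (6) remain admissible. Adding probes enlarges the feasible set. ■

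## 3 A local procedure

Fix weights $\bar w>0$ and write $\|h\|_{\bar w}=\max_i|h_i|/\bar w_i$.

**Definition 3.1** *A cone $K\subset\mathbf R^m$ is pinched at $\bar w$ on the scale $\rho\in(0,1)$ if there is $a\in\mathbf R^m$ such that*

$$a\cdot\bar w=1,\qquad |a\cdot h|\le\rho^{-1}\|h\|_{\bar w}\ \ (h\in\mathbf R^m),\qquad |a\cdot u|\le\rho^{1/100}\|u\|_{\bar w}\ \ (u\in K). \tag{8}$$

This property depends only on the ray of $\bar w$. The purpose of this section is to pinch a superlevel cone of $G$ with $O(m\log m)$ probes. We use the constants

$$\Lambda=(200m^2)^2,\qquad \kappa=4\Lambda,\qquad r_*=\Lambda^{-100},\qquad \delta=12\sqrt{r_*}.$$

Normalize $\sum_i\bar w_i=1$ and, throughout this section, use the coordinates $w_i/\bar w_i$. Then $\bar w$ becomes $\mathbf 1=(1,\dots,1)$ and (7) keeps its form. Moreover, $G=g/\ell$, where $\ell$ is a linear form with positive coefficients and $\ell(\mathbf 1)=1$. Let

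$$D=\{u:\ell(u)=1,\ \kappa^{-1}\le u_i\le\kappa\},\qquad B(r)=\{u:\ell(u)=1,\ \|u-\mathbf 1\|_\infty\le r\},$$

$$g^\circ=\max_Dg,\qquad F=g^\circ\ell-g,\qquad E(r)=\min_{B(r)}F\quad(0\le r\le1/2).$$

The function $F$ is convex and positively homogeneous, and $F(u)\ge0$ whenever $0<\max_iu_i\le\kappa\min_iu_i$. The data at $w$ determine two concave quadratic functions:

$$n_w(u)=u\cdot q_w-H_w(u),\qquad U_w(u)=(u-w)\cdot q_w-\frac{H_w(u)}{2\kappa}.$$

**Lemma 3.2** *i) If $u,w\in B(r)$ and $r\le1/20$, then*

$$|g(u)-n_w(u)|\le12r\,(F(u)+F(w)). \tag{9}$$

*ii) If $w\in B(1/2)$, then $F(w)\le\max_DU_w\le8\kappa F(w)$. The set $D_w=\{u\in D:U_w(u)\ge0\}$ contains a zero of $F$, and $F\le65\kappa^3F(w)$ on $D_w$.*

**Proof.** Write $H=H_w(u)$.

i) By (7), $u\cdot q_w-g(u)$ lies between $(1-3r)H$ and $(1+3r)H$. Thus $|g(u)-n_w(u)|\le3rH$. The same bounds hold at $(u+w)/2$ with $H/4$ in place of $H$. Hence

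$$\frac{F(u)+F(w)}2\ge g\Big(\frac{u+w}2\Big)-\frac{g(u)+g(w)}2\ge\frac{1-9r}4H\ge\frac H8,$$

and (9) follows.

ii) For $u\in D$ all the ratios $u_i/w_i$ lie in $[1/(2\kappa),2\kappa]$. So (7) gives $g(u)-g(w)\le U_w(u)$. Consequently $U_w\ge F(w)\ge0$ at a maximizer of $g$ on $D$. For $s=1/(8\kappa)$, (7) also gives

$$F(w)\ge g(w+s(u-w))-g(w)\ge s(u-w)\cdot q_w-2s^2H=s\Big(U_w(u)+\frac H{4\kappa}\Big).$$

Thus $U_w(u)\le8\kappa F(w)$. If $u\in D_w$, then $H\le32\kappa^2F(w)$ and $(u-w)\cdot q_w\ge0$. By (7), $g(u)\ge g(w)-2\kappa H\ge g(w)-64\kappa^3F(w)$. ■

The next lemma says that, unless the cone is pinched, fairly good weights exist very close to $\mathbf 1$.

**Lemma 3.3** *Let $\gamma\ge0$, $\lambda\ge g^\circ-\gamma$ and $K=\{u>0:G(u)\ge\lambda\}$. If $K$ is not pinched at $\mathbf 1$ on any scale $\rho\le r_*$, then*

$$E(r)\le r^{-1/10}\gamma,\qquad 0<r\le r_*. \tag{10}$$

**Proof.** Let $K_1=(K\cap[0,1]^m)\cup\{0\}$, which is convex. Let $\rho\le r_*$ and $A=\rho^{-1/100}\ge\Lambda$. The point $\mathbf 1$ lies in the closure of the symmetric convex set $\rho[-1,1]^m+A(K_1-K_1)$, since a separating functional would satisfy (8). Hence there is a point

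$$p=A(u^+-u^-),\qquad u^\pm\in K_1,\qquad\|p-\mathbf 1\|_\infty\le2\rho. \tag{11}$$

Denote by $z$ the vector $u^+$ obtained for $\rho=r_*$. Then $z\in K$ and $2/\kappa\le z_i\le1$.

Let $u\in K_1$ and $0\le s\le1$. The point $z+su$ belongs to $K$, and the ratio of any two of its coordinates is at most $\kappa$. Therefore

$$0\le F(z+su)\le\gamma\,\ell(z+su)\le2\gamma. \tag{12}$$

Write $F=F_1+F_2$, where $F_1(x)=g^\circ\ell(x)-x\cdot q_z$ is linear and $F_2(x)=x\cdot q_z-g(x)$. For $s=1/(3\kappa)$, (7) yields

$$F_2(z)=0,\qquad 0\le F_2(z+su)\le s^2H_z(u),\qquad F_2(z+2su)\ge3s^2H_z(u).$$

The second difference $F(z+2su)-2F(z+su)+F(z)$ is therefore at least $s^2H_z(u)$. By (12) it is at most $4\gamma$. The first difference then gives $s|F_1(u)|\le6\gamma$. Thus

$$H_z(u)\le36\kappa^2\gamma,\qquad|F_1(u)|\le18\kappa\gamma,\qquad u\in K_1.$$

Now take $\rho=r/5$ and $p$ as in (11). We have $p_i/z_i\ge1/2$, $\ell(p)\ge1/2$ and $p/\ell(p)\in B(r)$. By (7),

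$$E(r)\le2\big(|F_1(p)|+2H_z(p)\big)\le2(36\kappa A+288\kappa^2A^2)\gamma\le A^5\gamma.$$

Here we used $\kappa\le4A$ and $A\ge640000$. Finally, $A^5=(5/r)^{1/20}\le r^{-1/10}$. ■

We next show that $E$ is nearly constant away from $m-1$ critical radii.

**Lemma 3.4** *Let $M=r_*^{-1/5}$. There are $x_1,\dots,x_{m-1}\in[0,\infty]$ with the following property. If $0<r\le r'\le r_*$, $E(r)>0$ and $E(r')\le(1-\frac1{40\kappa})E(r)$, then some $x_j$ lies in $[r/M,\,Mr']$.*

**Proof.** Let $p$ minimize $F$ on $B(\sqrt{r_*})$, and put $\tilde F=g^\circ-n_p$. By (9), $|\tilde F-F|\le2\delta F$ on this set. In particular, $\tilde F\ge0$ there. In suitable orthonormal coordinates on $\ker\ell$,

$$\tilde F(\mathbf 1+h)=\tilde F(\mathbf 1)+\sum_{j=1}^{m-1}(\alpha_jh_j^2-2\beta_jh_j),\qquad\alpha_j\ge0.$$

Put $x_j=|\beta_j|/\alpha_j$, with $x_j=0$ if $\beta_j=0$. Suppose that every index is either *small* ($x_j<r/M$) or *large* ($x_j>Mr'$).

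Let $h^0$ be the shortest vector that minimizes the terms with small indices. Then $\mathbf 1+h^0\in B(r)$. Put $f_0=\tilde F(\mathbf 1+h^0)$, and let $\beta'$ be the part of $\beta$ with large indices. We have

$$\tilde F\ge f_0-2\sqrt m\,r'|\beta'|\quad\text{on }B(r').$$

If $\beta'\ne0$, the point $\mathbf 1+h^0+Mr'\beta'/|\beta'|$ lies in $B(\sqrt{r_*})$. For large indices $\alpha_j\le|\beta'|/(Mr')$, so the value of $\tilde F$ at this point is at most $f_0-Mr'|\beta'|$. Hence $r'|\beta'|\le f_0/M$, which also holds if $\beta'=0$. It follows that

$$E(r')\ge\Big(1-\frac{2\sqrt m}M\Big)\frac{1-2\delta}{1+2\delta}\,E(r)>\Big(1-\frac1{40\kappa}\Big)E(r),$$

a contradiction. ■

We are now in a position to describe the procedure. Put $w^0=\mathbf 1$ and do the following for $k=0,1,\dots,m$.

1. Probe $w^k$ and put $T_k=(32\kappa)^{-1}\max_DU_{w^k}$.
2. Let $r_k$ be the least $r\in[0,r_*]$ such that $\max_{B(r)}n_{w^k}\ge g(w^k)+T_k$. If there is no such $r$, put $r_k=r_*$ and *exit* the loop.
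3. Let $w^{k+1}$ maximize $n_{w^k}$ on $B(\sqrt{r_k})$.

After the loop, let $w$ be the last probed point, and apply the center of gravity method [10] to $-g$ on $D_w$. Recall its guarantee [2, Theorem 2.1]: for a convex function on a compact convex set of dimension at most $m$, after $t$ evaluations of the value and the gradient, the best point has error at most $(1-1/e)^{t/m}$ times the variation of the function. By Lemma 3.2 ii), a fixed number $O(m\log m)$ of further probes produces a point of $D$ at which $F\le r_*F(w)$.

Ties are broken by a fixed rule. Observe that the procedure uses nothing but $\bar w$ and the data at its own probes.

**Proposition 3.5** *Suppose that no point probed by the procedure maximizes $G$ over all positive weights. Let $\lambda$ be at least the largest value of $G$ at these points. Then $\{u>0:G(u)\ge\lambda\}$ is pinched at $\bar w$ on some scale $\rho\le r_*$.*

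**Proof.** Let $\gamma$ be the least value of $F$ at the probed points, and let $\gamma_k=F(w^k)$. All the points $w^k$ lie in $B(\sqrt{r_*})$, hence in the relative interior of $D$. By concavity, $\gamma_k=0$ would make $w^k$ a global maximizer. So $\gamma_k>0$. By Lemma 3.2 ii),

$$\gamma_k/(32\kappa)\le T_k\le\gamma_k/4.$$

Suppose that the cone is not pinched on any such scale, so that (10) holds.

Consider a step $k$ with $r_k>0$. This is the case for $k=0$, and at an exit. Then $n_{w^k}\le g(w^k)+T_k$ on $B(r_k)$. By (9), $F\ge\frac34\gamma_k-\delta(F+\gamma_k)$ there, whence $E(r_k)\ge\gamma_k/2$. Now (10) gives

$$\gamma_k\le2r_k^{-1/10}\gamma. \tag{13}$$

An exit at step $k$ would give $r_k=r_*$ and $\gamma\le r_*\gamma_k$, contradicting (13). So there is no exit.

Let $k<m$, and assume inductively that $r_k>0$ and $w^k\in B(\sqrt{r_k})$. Apply (9), with $r=\sqrt{r_k}$ and $w=w^k$, at the point $w^{k+1}$ and at a minimizer of $F$ on $B(\sqrt{r_k})$. The definition of $w^{k+1}$ yields

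$$\gamma_{k+1}\le E(\sqrt{r_k})+12\sqrt{r_k}\,(\gamma_{k+1}+3\gamma_k).$$

Using (13) and $\gamma\le\gamma_{k+1}$, we obtain

$$E(\sqrt{r_k})\ge(1-84r_*^{2/5})\gamma_{k+1}>0.$$

On the other hand, $n_{w^{k+1}}\ge g(w^{k+1})+T_{k+1}$ at some point of $B(r_{k+1})$. By (9),

$$E(r_{k+1})\le\Big(1-\frac1{32\kappa}+3\delta\Big)\gamma_{k+1}\le\Big(1-\frac1{40\kappa}\Big)E(\sqrt{r_k}).$$

Since $E$ is nonincreasing, $r_{k+1}>\sqrt{r_k}$, and the induction continues.

By Lemma 3.4, each of the $m$ intervals $[\sqrt{r_k}/M,\,Mr_{k+1}]$, $0\le k<m$, contains one of the $m-1$ numbers $x_j$. But these intervals are disjoint, because $Mr<\sqrt r/M$ for $0<r\le r_*$. This contradiction completes the proof. ■

## 4 A primal-dual algorithm

We return to the original coordinates. The procedure gives no control over the direction $a$ in (8). We therefore choose $\bar w$ so that every direction is useful. The matrix $T$ in the next proof is the transform of [7, 14].

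**Lemma 4.1** *Let $x$ be a random vector with bounded density and with compact support in the open positive orthant. There is $\bar w$ in the convex cone generated by the support such that, whenever $a\cdot\bar w=1$,*

$$\Pr\Big\{|a\cdot x|\ge\frac{\|x\|_{\bar w}}{2m}\Big\}\ge\frac1{2m}.$$

**Proof.** The quantity $\mathbb E\log|b\cdot x|$ is bounded below over unit vectors $b$. Hence $\mathbb E\log|Tx|\ge\log\|T\|-\mathrm{const}$, and $\mathbb E\log|Tx|$ attains its minimum over matrices with $\det T=1$. Fix a minimizer and put $\hat x=x/|Tx|$. Differentiating along $e^{sS}T$, with $S$ symmetric and traceless, we get $\mathbb E\,(T\hat x)(T\hat x)^\top=I/m$. With $\sigma(a)=|T^{-\top}a|$ we thus have

$$|a\cdot\hat x|\le\sigma(a),\qquad\mathbb E(a\cdot\hat x)^2=\sigma(a)^2/m.$$

Take $\bar w=\mathbb E\hat x$. For the $i$-th coordinate vector $e_i$,

$$\bar w_i\ge\mathbb E\hat x_i^2/\sigma(e_i)=\sigma(e_i)/m,$$

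so that $\|\hat x\|_{\bar w}\le m$. If $a\cdot\bar w=1$, then $\sigma(a)^2/m\ge1$. Moreover, $(a\cdot\hat x)^2\ge\sigma(a)^2/(2m)\ge1/2$ with probability at least $1/(2m)$. The result follows by homogeneity. ■

The algorithm first probes $\mathbf 1$ and then works in phases. After $t\ge0$ phases, let $\lambda_t$ be the largest probed value of $G$. Let $y_t$ solve the restricted problem, and let $G_t$ be the function (5) of that problem. We stop and return $y_t$ if

$$\max_iq_i(y_t)\le(1+\varepsilon)\lambda_t. \tag{14}$$

This answer is correct, since $\lambda_t\le q^*$.

By Proposition 2.2, the convex cones $K_t=\{w>0:G_t(w)\ge\lambda_t\}$ decrease with $t$. Suppose that (14) fails. By (5) for the restricted problem, there is $w^*>0$ with $\sum_iw_i^*=1$ and $G_t(w^*)\ge(1+\varepsilon)\lambda_t$. The dual function is nondecreasing, so

$$w^*+[0,\varepsilon/m]^m\subset K_t. \tag{15}$$

We now introduce the potential. Put

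$$n=\lceil\log_2(2m/\varepsilon)\rceil,\qquad J=\lceil\log_2(1000n)\rceil,\qquad\tau_j=2^{-2^j}\quad(1\le j\le J).$$

For $p\in\{1,2^{-1},\dots,2^{1-n}\}^m$, with intervals understood coordinatewise, let

$$C_{t,j}(p)=\big(K_t\cap[p/2,p]\big)+\tau_j[-p,p],$$

$$\omega_t(p)=\prod_{j=1}^J\Big(\frac{\operatorname{vol}C_{t,j}(p)}{p_1\cdots p_m}\Big)^{2^{-j}},\qquad\Phi_t=\sum_p\omega_t(p).$$

If $K_t$ misses $[p/2,p]$, then $\omega_t(p)=0$. Otherwise the $j$-th ratio lies in $[\tau_j^m,1]$, so that $2^{-mJ}\le\omega_t(p)\le1$. Under (15), the point $\frac12(w^*+\frac\varepsilon m\mathbf 1)$ of $K_t$ lies in one of the boxes. Hence, as long as (14) fails,

$$2^{-mJ}\le\Phi_t\le n^m. \tag{16}$$

Phase $t+1$ is as follows. Consider the mixture of the uniform distributions on the sets $C_{t,J}(p)$, with weights $\omega_t(p)/\Phi_t$. Let $\bar w$ be the point given by Lemma 4.1 for this distribution, and run the procedure of Section 3 at $\bar w$. No sampling is involved, so the algorithm is deterministic.

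**Proposition 4.2** *If (14) still fails after phase $t+1$, then $\Phi_{t+1}\le(1-\frac1{2400m})\Phi_t$.*

**Proof.** Consider the restricted problem obtained after phase $t+1$. By Proposition 2.2, the procedure would make exactly the same probes if it were run at $\bar w$ on this problem. None of them maximizes $G_{t+1}$, because (14) fails. By Proposition 3.5 applied to this problem, $K_{t+1}$ satisfies (8) for some $a$ and some $\rho\le r_*$. Put $\theta=\rho^{1/100}$.

We first bound $\rho$ from below. On the support of our distribution the ratio of any two coordinates is at most $2^{n+2}$, and the same holds for $\bar w$. Normalize $\max_i\bar w_i=1$. By (15), $K_{t+1}$ contains two points $w^*$ and $w^*+\frac\varepsilon m\bar w$ whose $\bar w$-norms are at most $2^{n+3}$. Applying $a$ to their difference, we get

$$2^{1-n}\le\varepsilon/m\le2^{n+4}\theta.$$

Thus $\log_2(1/\rho)\le500n$, and there is an index $j\le J$ such that

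$$2\log_2(1/\rho)\le2^j\le4\log_2(1/\rho).$$

In particular, $\tau_j\le\rho^2$.

Call $p$ *good* if $C_{t,J}(p)$ contains a point $x$ with $|a\cdot x|\ge\|x\|_{\bar w}/(2m)$. By Lemma 4.1, the good $p$ carry at least the fraction $1/(2m)$ of $\Phi_t$.

Fix a good $p$ and such an $x$. Put $C=C_{t,j}(p)$ and $C'=C_{t+1,j}(p)\subset C$. We have $x\in C$ and $x\ge p/4$. Together with (8), this gives

$$|a\cdot x|\ge\frac{\|p\|_{\bar w}}{8m},\qquad|a\cdot u|\le\Big(\theta+\frac{\tau_j}\rho\Big)\|p\|_{\bar w}\le2\theta\|p\|_{\bar w}\quad(u\in C').$$

Let $s$ run through the multiples of $50m\theta$ in $[0,1/(2m)]$. The sets $(1-s)C'+sx$ lie in $C$, and the functional $a$ shows that they are pairwise disjoint. There are at least $1/(100m^2\theta)$ of them, and each has at least half the volume of $C'$. Hence

$$\operatorname{vol}C'\le200m^2\theta\operatorname{vol}C\le\rho^{1/200}\operatorname{vol}C.$$

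By the choice of $j$, the $j$-th factor of $\omega_t(p)$ is multiplied by at most $2^{-1/800}\le1-1/1200$. No factor of any $\omega_t(p)$ increases. The result follows. ■

**Theorem 4.3** *For every problem (1)–(3) with $m\ge2$, and every $0<\varepsilon\le1/2$, the algorithm stops after $O(m^3\log m\,\log\log(m/\varepsilon))$ probes.*

**Proof.** If it has not stopped after $t$ phases, then (16) and Proposition 4.2 give $t\le2400m^2(J+\log n)$. Each phase makes $O(m\log m)$ probes. ■

This proves the upper bound in Theorem 1.1.

## 5 Example

Let $Y=Y_1\oplus\dots\oplus Y_m$, where each $Y_i$ is infinite-dimensional. Let $W_i$ be the orthogonal projection onto $Y_i$, and let $d_i=0$. Then (3) holds for every $Z$, and the objective in (1) is $\nu(y)^2$, where $\nu(y)=\max_i\|y_i\|$.

We construct $Z$ while the algorithm runs, keeping it undecided whether $q^*$ is above or below $1$. Each call will be absorbed by a new plane, with the help of the following lemma.

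**Lemma 5.1** *Let $S$ be a subset of a Euclidean plane such that $sS\subset S$ for $0\le s\le1$. Suppose that $u\in S$, that $u'\ne0$ and $su'\notin S$ for all $s>1$, and that $|u|^2\ge(1+\eta)|u'|^2$, where $0<\eta\le1$. Put $\mu=\eta^2/1000$. Then there are orthogonal vectors $p,p'$ with*

$$(1-\mu)p\notin S,\qquad p+p'\in(1-\mu)S. \tag{17}$$

**Proof.** Suppose not. Then $S$ is mapped into itself by $(1-\mu)^2$ times the orthogonal projection onto any line through the origin. Apply $k=\lceil40/\eta\rceil$ such maps, turning $u$ to the ray of $u'$ in equal angular steps. We obtain a point of $S$ on this ray whose squared length is at least

$$(1-\mu)^{4k}\cos^{2k}(\pi/k)\,|u|^2\ge\Big(1-4k\mu-\frac{\pi^2}k\Big)|u|^2>\Big(1-\frac\eta2\Big)(1+\eta)|u'|^2\ge|u'|^2.$$

This is a contradiction. ■

We first work with two criteria.

**Definition 5.2** *Let $c,z\in Y_1\oplus Y_2$, let $Z\subset Y_1\oplus Y_2$ be a finite-dimensional subspace, and put $V(x)=\min\{\nu(y):y\in c+Z+xz\}$. The triple $(c,Z,z)$ is a link of margin $\gamma\in(0,1)$ if $V(0)\ge1+\gamma$ and $V(1)\le1-\gamma$.*

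The function $V$ is convex, so $I=\{x:V(x)\le1\}$ is an interval of positive numbers containing $1$. Let $x<x'$ belong to $I$, with minimizers $y,y'$. Then $(x'y-xy')/(x'-x)\in c+Z$, which gives $(x'+x)/(x'-x)\ge1+\gamma$. Consequently

$$x/x'\ge\gamma/3\quad\text{for all }x,x'\in I. \tag{18}$$

Let $\Pi$ be a plane spanned by unit vectors $f_1\in Y_1$ and $f_2\in Y_2$. We identify it with $\mathbf R^2$. Given weights $w$, we apply Lemma 5.1 to the scalar product $(M_w\cdot|\cdot)$ on $\Pi$.

Take $S=[-1,1]^2$, $u=(1,1)$ and $\eta=1$, and let $u'$ be the shorter of $(1,0)$ and $(0,1)$. We obtain $p,p'\in\Pi$ such that

$$(M_wp|p')=0,\qquad(p,\{0\},p')\text{ is a link of margin }10^{-3}. \tag{19}$$

**Proposition 5.3** *Let $(c,Z,z)$ be a link of margin $\gamma\le10^{-3}$, and let $\Pi$ be orthogonal to $c$, $z$ and $Z$. For any $w>0$ there are $p,z'\in\Pi$ with $(M_wp|z')=0$ such that $(c,\ Z+\mathbf R(z+p),\ z')$ is a link of margin $\gamma^{16}$.*

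**Proof.** Let $S$ be the set of $u\in\Pi$ such that $\nu(y+xu)\le1$ for some $x$ and some $y\in c+Z+xz$. Explicitly, the condition is

$$\|y_i\|^2+x^2u_i^2\le1,\qquad i=1,2.$$

It forces $x\in I$. By (18), $S$ is compact, and clearly $sS\subset S$ for $0\le s\le1$. Let $(\rho_1,0)$ and $(0,\rho_2)$ be the farthest points of $S$ on the positive half-axes, with witnesses $(x,y)$ and $(x',y')$. Since $V(1)\le1-\gamma$, we have $\rho_i^2\ge\gamma$. Hence $\sigma=\rho_1^2x^2\ge\gamma^3/9$.

We show that $S$ sticks out of the ellipse with semi-axes $\rho_1,\rho_2$. The midpoint $(\bar x,\bar y)$ of the two witnesses satisfies

$$\|\bar y_1\|^2\le\frac{(1+\sqrt{1-\sigma})^2}4\le1-\frac\sigma2-\frac{\sigma^2}{16},\qquad\|\bar y_2\|^2\le1-\frac{\rho_2^2x'^2}2.$$

It is therefore a witness for a point $u\in S$ with

$$\frac{u_1^2}{\rho_1^2}+\frac{u_2^2}{\rho_2^2}=\frac{x^2+x'^2}{2\bar x^2}+\frac{\sigma x^2}{16\bar x^2}\ge1+\eta,\qquad\eta=\frac{\gamma^5}{1296}.$$

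Thus $(M_wu|u)\ge(1+\eta)\min(w_1\rho_1^2,w_2\rho_2^2)$, whatever the weights are. Lemma 5.1 gives $M_w$-orthogonal vectors $p,p'$ satisfying (17). Put

$$Z'=Z+\mathbf R(z+p),\qquad\gamma'=\mu\gamma^2/3\ge\gamma^{16},$$

and fix $y^+\in c+Z+z$ with $\nu(y^+)\le1-\gamma$.

Suppose that a point of $c+Z'$ has $\nu\le1+\gamma'$. Write it as $y+xp$ with $y\in c+Z+xz$. For $s=\gamma'/\gamma$ we have

$$\nu\big((1-s)(y+xp)+sy^+\big)\le1.$$

Hence $\tilde x=(1-s)x+s$ lies in $I$, and $(1-s/\tilde x)p\in S$. By (18), $s/\tilde x\le3\gamma'/\gamma^2=\mu$, which contradicts (17). So $\nu>1+\gamma'$ on $c+Z'$.

Next write $p+p'=(1-\mu)\hat u$ with $\hat u\in S$, and now let $(x,y)$ be a witness for $\hat u$. By continuity there is $s\in(0,1)$ such that $s=\mu\tilde x$, where $\tilde x=(1-s)x+s\in I$. Then

$$(1-s)(y+x\hat u)+sy^+=(1-s)y+sy^++\tilde x(p+p')\in c+Z'+\tilde xp'.$$

At this point $\nu\le1-s\gamma\le1-\gamma'$, by (18). It remains to take $z'=\tilde xp'$. ■

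We now connect links that use different pairs of criteria. The loss of margin is then only multiplicative.

**Proposition 5.4** *Let $(c^s,Z^s,z^s)$ be links of margin $\gamma\le10^{-3}$ in $Y_{2s-1}\oplus Y_{2s}$, $s=1,\dots,l$, with functions $V_s$. Put $\xi_s=\min\{x:V_s(x)\le1\}$ and*

$$Z^-=\sum_{s\le l}Z^s+\sum_{s<l}\mathbf R(\xi_sz^s+c^{s+1}),\qquad Z^+=Z^-+\mathbf Rz^l.$$

*Then $\min_{c^1+Z^-}\nu\ge1+\gamma^{3l}$ and $\min_{c^1+Z^+}\nu\le1-\gamma^{3l}$.*

**Proof.** For either sign, let $\nu_s$ be the analogous minimum for the links $s,\dots,l$. Then $\nu_l\ge1+\gamma$ in the first case and $\nu_l\le1-\gamma$ in the second. By homogeneity,

$$\nu_s=\min_{t\in\mathbf R}\max\{V_s(t\xi_s),\ |t|\nu_{s+1}\}.$$

We have $V_s(\xi_s)=1$, $V_s(1)\le1-\gamma$ and $\gamma/3\le\xi_s<1$. By convexity,

$$V_s(t\xi_s)\ge1+\frac{\gamma^2}3(1-t)\ \ (t\le1),\qquad V_s(t\xi_s)\le1-\frac{\gamma^2}3(t-1)\ \ (1\le t\le1/\xi_s).$$

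Let $0<\Gamma\le1/2$. If $\nu_{s+1}\ge1+\Gamma$, then considering $t\ge1-\Gamma/3$ and $t<1-\Gamma/3$ separately gives $\nu_s\ge1+\gamma^2\Gamma/9$. If $\nu_{s+1}\le1-\Gamma$, then the choice $t=\min(1+\Gamma/3,\,1/\xi_s)$ gives $\nu_s\le1-\gamma^2\Gamma/9$. Since $\gamma^2/9\ge\gamma^3$, the result follows by induction. ■

**Theorem 5.5** *Let $m\ge2$, $l=\lfloor m/2\rfloor$, let $k\ge1$ be an integer, and let $\varepsilon\le\exp(-16^km)$. No deterministic algorithm making fewer than $lk$ calls can return a number in $[q^*,(1+\varepsilon)q^*]$ for all $c$ and all finite-dimensional $Z$ in the space $Y$ above.*

**Proof.** We may assume that there are exactly $lk-1$ calls, with weights $w^1,\dots,w^{lk-1}$. Put $w^0=\mathbf 1$.

We build $l$ links one after another, the $s$-th in $Y_{2s-1}\oplus Y_{2s}$. Each is started by (19) and extended $k-1$ times by Proposition 5.3. This makes $lk$ steps, numbered $j=0,\dots,lk-1$. Step $j$ uses the weights $w^j$ and a plane $\Pi_j$.

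Step $0$ is made in advance and determines $c=c^1$. Step $j\ge1$ is made when call $j$ has been submitted. We choose $\Pi_j$ orthogonal to the earlier planes and to all the vectors $v$ submitted so far. This is possible because the spaces $Y_i$ are infinite-dimensional.

Step $j$ produces two vectors $p_j,z_j\in\Pi_j$ with $(M_{w^j}p_j|z_j)=0$. The space $Z^-$ of Proposition 5.4 is spanned by the vectors

$$h_j=\xi z_{j-1}+p_j,\qquad1\le j<lk.$$

Here $\xi=1$ if step $j$ extends a link, and $\xi=\xi_s$ if it starts link $s+1$. In both cases $h_j$ is known at step $j$. The space $Z^+$ has the additional generator $h_{lk}=z_{lk-1}$.

We answer call $j$ by solving (4) over the span of $h_1,\dots,h_j$. Let $\zeta$ be the answer for a vector $v$, and let $i>j$. The vector $h_i$ lies in the sum of the planes with indices at least $j$, so $(v|h_i)=0$. Every plane is invariant under $M_{w^j}$. The vectors $\zeta$ and $h_i$ can both have nonzero components only in $\Pi_j$, where these components are multiples of $p_j$ and $z_j$, respectively. Hence

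$$(M_{w^j}\zeta+v\,|\,h_i)=0.$$

Thus every answer is correct both for $Z^-$ and for $Z^+$, and the algorithm returns the same number in both cases.

The finished links have margin $\gamma=10^{-3\cdot16^{k-1}}$, and $\gamma^{3l}\ge\exp(-16^km)\ge\varepsilon$. By Proposition 5.4, $q^*>1+\varepsilon$ for $Z^-$, while $q^*<1$ for $Z^+$. The returned number is wrong for one of them. ■

A nearly optimal feasible point yields such a number. Taking the largest admissible $k$, we obtain the lower bound in Theorem 1.1. If there is no admissible $k$, that bound is trivial.

## 6 Concluding Remarks

We have shown that, for a fixed number $m\ge2$ of criteria, the factor $\log(1/\varepsilon)$ in the number of calls made by the algorithm of [8] can be replaced by $\log\log(1/\varepsilon)$. For deterministic algorithms it can be replaced by nothing of smaller order. The coefficient of $\log\log(1/\varepsilon)$ lies between constant multiples of $m$ and $m^3\log m$, and we have not closed this gap.

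The upper bound counts infinite-dimensional operations only. Its constants are large and its potential involves $n^m$ boxes, so we make no claim of practical efficiency. The lower bound concerns a subspace $Z$ given as a black box. It does not cover randomized methods, or methods that read the coefficients of the control system directly. It counts calls, so if one Riccati solution is reused in up to $p$ calls, the resulting bound on the number of Riccati equations is divided by $p$.

We do not know whether a doubly logarithmic number of Newton systems suffices for the general conic problem of [8] over an arbitrary JB-algebra of finite rank.
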